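# Nonparametric Extrapolation from Perfectly Collinear Regressors using Weak Separability

Claude

*Autonomous unpublished manuscript*

In this paper I show that *weak separability* can identify a regression function off a support of measure zero. The regression function is a known tree of unknown, smooth, strictly increasing aggregators with at most $k$ arguments each. Its $d$ regressors are exact, unknown, smooth functions of $q$ latent factors. If $q\ge k+1$ then, for almost every map from factors to regressors, all partial effects on the support are identified and the function itself is identified on an explicit open subset of $\mathbb R^d$. Three factors hence suffice for bivariate aggregators, whatever the number of regressors. If $q\le k$, the conclusion fails on an open set of maps. Suppose further that the aggregators and the map have $s$ derivatives, with $s$ above a threshold that depends only on $q$ and $k$. Then, for each regression function and almost every map, least squares extrapolates to compact subsets of the open set at the $L^2$ rate $n^{-s/(2s+k)}$. This is the rate of an ordinary $k$–dimensional regression, and it is locally minimax. The proof uses a form of marginal integration whose weights depend on the frequency.

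## 1 Introduction

This paper asks what an i.i.d. sample $\{(X_i,Y_i)\}$ reveals about a function $a:\mathbb R^d\to\mathbb R$ for which

$$\mathbb E(Y_1|X_1)=a(X_1),\tag{1}$$

when the regressors are *perfectly collinear*, by which I mean that

$$X_i=\phi(Z_i),\qquad Z_i\in\mathbb R^q,\tag{2}$$

for some unknown map $\phi$, the *design*, and $q<d$. Many prices may be driven by a few cost shocks. A treatment may be assigned by a deterministic rule. A selection probability is a function of the other regressors if there is no exclusion restriction.

The support of $X_1$ is then a surface of measure zero. Prediction on the surface is a standard problem. But the effect of changing one regressor, or of changing the assignment rule, concerns points off the surface, and is not identified without restrictions on $a$. The usual remedy is a parametric form.

I use weak separability (WS) instead. The notion goes back to Leontief (1947) and Strotz (1957). Pinkse (2001) used it to lower the dimensionality of nonparametric regression when $X_1$ has a density on $\mathbb R^d$. He remarked that WS can be nested, and that it permits estimation at some points outside the support, but he did not develop either remark. The nested version used here is as follows. Throughout, $s\ge2$ is an integer.

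**Definition 1** *Let $T$ be a rooted tree with leaves $1,\dots,d$ and root $o$. Every other vertex than a leaf is called a node. Node $v$ has a set $\mathrm{ch}(v)$ of $k_v\ge2$ children, and $k=\max_vk_v<d$. The function $a$ is WS if $a=g_o$, where $g_i(x)=x_i$ for leaves and*

$$g_v=m_v(\pi_v),\qquad \pi_v=(g_w)_{w\in \mathrm{ch}(v)},\tag{3}$$

*for nodes. I write $a\in\mathcal A(L)$ if every aggregator $m_v$ belongs to $C^s(\mathbb R^{k_v})$, $|m_v(0)|\le L$, its partial derivatives of orders $1,\dots,s$ are at most $L$ in absolute value, and its first partial derivatives are at least $1/L$. Finally, $\mathcal A=\bigcup_L\mathcal A(L)$.*

Trees of depth two give Pinkse's model, with $k$ equal to his $d_m$, except that I require monotonicity in every argument.

The first result is an order condition. If $q\ge k+1$, then for almost every design $a$ is identified on an open subset of $\mathbb R^d$. Under a rank and a connectedness condition, this set consists of the points at which each aggregator is evaluated at arguments that it receives somewhere in the data. If $q\le k$, identification fails for an open set of designs. Neither $d$ nor the depth of the tree enters the order condition.

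The second result is that, given enough smoothness, this extrapolation is well–posed. For almost every design, the $L^2$ error on a compact part of the open set is at most a constant times the $L^2$ error on the support. Perfect collinearity then has no effect on the optimal rate of convergence.

Rates for compositions of smooth functions are known from Horowitz and Mammen (2007), Schmidt-Hieber (2020) and Kohler and Langer (2021), and from Nagler and Langer (2026) for regressors of low intrinsic dimension. These results concern the error on the support.

Results on extrapolation use more structure or richer data. Dong and Ma (2023) bound the ratio of errors off and on the support for additive functions, with discrete or nondegenerate Gaussian regressors. Wiedemer et al. (2023) obtain identification for compositions with a known outer function, from derivatives on a full–dimensional support. Šola, Shen and Bühlmann (2026) allow a support made up of the coordinate axes, using ridge functions and the entire conditional distribution. Chang et al. (2025) define, for discrete inputs, a notion of coverage which resembles definition 3 below. It rests on observed changes in one group of inputs with all others held fixed, as do Pinkse's comparison functions. Under (2) there need be no such changes. I know of no earlier result that identifies a composition of unknown smooth functions on an open set from a lower–dimensional surface.

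That nonlinearity can deliver generic identification is familiar from Ekeland, Heckman and Nesheim (2004) and Escanciano, Jacho-Chávez and Lewbel (2016). My first step adapts the counting and entropy arguments of Hilbert (1902), Vitushkin (1954) and Kolmogorov and Tikhomirov (1959), who used them to show that smooth functions are typically not superpositions of equally smooth functions of fewer variables. The second step combines marginal integration (Linton and Nielsen, 1995) with the idea of visible singularities in tomography (Quinto, 1993), and ends with an absorption argument like that of Simon (1997).

The results have limits. Exceptional designs exist: a linear $a$ is not identified under a linear $\phi$ with $q<d$. A design that is itself produced by optimizing behavior may be exceptional, also. The constants are not explicit and depend on $d$. I make no claim about the cost of computing the estimator, and I derive no limiting distribution.

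Section 2 explains the method and section 3 states the main results. Section 4 deals with near collinearity, unknown groupings and polynomial designs. Proofs are collected in the appendix.

## 2 Method

### 2.1 $k=2$, $q=3$

This subsection is an informal guide to the proofs. Consider

$$a(x)=m_{d-1}\big(\cdots m_2(m_1(x_1,x_2),x_3)\cdots,x_d\big).\tag{4}$$

If $d\ge5$, fixing $x_3,\dots,x_d$ typically isolates a point of the support. One cannot compare two nearby values of $(x_1,x_2)$ with the rest held constant.

Suppose nevertheless that some $\tilde a$ of the form (4) equals $a$ on the support, and that $\nabla\tilde a\neq\nabla a$ at one of its points. By the implicit function theorem, one component of $\phi$ is then locally determined by the other components and finitely many functions of two variables. But it is a function of three variables, and almost no such function can be obtained in this way. So the gradients agree on the support.

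The gradient gives the marginal rate of substitution between $x_1$ and $x_2$ at every observed pair $(x_1,x_2)$. These pairs fill an open part of the plane, so the level curves of $m_1$ are identified there. One then proceeds to $m_2$, and so on.

This argument gives a poor rate. To first order, the error on the support is

$$\sum_v W_v\,h_v(\pi_v\circ\phi),\tag{5}$$

where $h_v$ is the error in $m_v$ and $W_v$ is a positive weight. To isolate $h_v$, I integrate along the curves on which $\pi_v\circ\phi$ is constant. The term of the parent of $v$ is first removed by differentiation. For each frequency of $h_v$, I put weight only on those parts of the curves where no unrelated term of (5) can oscillate at that frequency. This recovers each $h_v$, up to a relabeling of the index $g_v$, without loss of precision except for a smooth remainder. The first argument disposes of the remainder.

### 2.2 General Case

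Let $\Omega=(0,1)^q$. A design is an element of $C^s(\bar\Omega,\mathbb R^d)$, and $\mathcal S=\phi(\bar\Omega)$ is the support. Write

$$G_v=g_v\circ\phi,\qquad \Pi_v=\pi_v\circ\phi,\qquad \|u\|_\phi=\|u\circ\phi\|_{L^2(\Omega)}.$$

A node other than the root is called *inner*, and $v^+$ is its parent. A feature of $a$ is *identified* if it is shared by all $\tilde a\in\mathcal A$ that equal $a$ on $\mathcal S$.

To give meaning to 'almost every', fix $b_0\in C_c^\infty\big((-\frac12,\frac12)^q\big)$ with $b_0(0)=1$. Set $\alpha=s+1/(2k)$ and

$$\xi(z)=\xi_0(z)+\sum_{j\ge1}2^{-j\alpha}\sum_{l\in\mathbb Z^q}\xi_{jl}\,b_0(2^jz-l),\tag{6}$$

where $\xi_0$ is a polynomial of degree $q+k$. Its coefficients and the $\xi_{jl}$ are independent and uniform on $[-1,1]^d$. The series converges in $C^s$.

**Definition 2** *A property holds for almost every design if, for every design $\phi_0$, it holds for $\phi_0+\xi$ with probability one.*

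The designs with such a property are *prevalent* in the sense of Hunt, Sauer and Yorke (1992). In particular, they are dense.

**Definition 3** *A point $z\in\Omega$ is regular if the Jacobian of $\Pi_v$ at $z$ has rank $k_v$ for every node $v$. A point $x\in\mathbb R^d$ is covered if there are regular points $z_v$, one for each node, such that*

*(i) $\pi_v(x)=\Pi_v(z_v)$ for every node $v$;*

*(ii) for every inner node $v$, the points $z_v$ and $z_{v^+}$ are joined by a path of regular points on which $G_v$ is constant.*

*The set of covered points is $\mathcal H=\mathcal H(a,\phi)$.*

Note that (i) already implies $G_v(z_v)=G_v(z_{v^+})$. The set $\mathcal H$ is contained in

$$\mathcal H^+=\{x:\pi_v(x)\in\Pi_v(\bar\Omega)\text{ for every node }v\}.\tag{7}$$

If all points are regular and the level sets of the $G_v$ in $\Omega$ are connected, then $\mathcal H$ is given by (7) with $\Omega$ in place of $\bar\Omega$.

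The estimator is least squares. Let $\rho_n=n^{-s/(2s+k)}$, and let $\mathcal F_n\subset\mathcal A(L)$ be a smallest $\rho_n$–net of $\mathcal A(L)$ in the supremum norm on a known bounded set that contains the support. Then

$$\hat a\in\arg\min_{f\in\mathcal F_n}\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2.\tag{8}$$

It does not use $\phi$, $q$ or the $Z_i$.

## 3 Main Results

**Assumption A** *The sequence $\{(X_i,Y_i)\}$ is i.i.d. and satisfies (1) and (2), with $a\in\mathcal A$ and $\phi$ a design. The distribution of $Z_1$ has a density on $\Omega$ that is bounded away from zero.*

**Assumption B** $q\ge k+1$.

Assumption B is the order condition. There must be more sources of variation than any one aggregator has arguments.

**Theorem 1** *Let assumptions A and B hold. For almost every design, the following are true for every $a\in\mathcal A$.*

*(i) $\nabla a$ is identified at every point of $\mathcal S$.*

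*(ii) The regular points are dense in $\Omega$. The set $\mathcal H$ is open and contains their images, and $a$ is identified at every point of $\mathcal H$.*

*(iii) If $a\in\mathcal A(L)$ and $K\subset\mathcal H$ is compact, there are $C,\theta>0$ such that*

$$\|\tilde a-a\|_{L^2(K)}\le C\|\tilde a-a\|_\phi^\theta\qquad\text{for all }\tilde a\in\mathcal A(L).\tag{9}$$

Theorem 1 needs only two derivatives, and the exceptional designs do not depend on $a$. The next theorem bounds the identified region from outside and shows that assumption B cannot be weakened.

**Theorem 2** *Let assumption A hold.*

*(i) For every $q$ and every design, $a$ is identified at no point outside $\mathcal H^+$.*

*(ii) If $q<k$, then $\mathcal H^+$ has Lebesgue measure zero.*

*(iii) Let $q=k$. Suppose that for some $v$ with $k_v=k$ the map $\Pi_v$ is one–to–one with nonsingular Jacobian on $\bar\Omega$. Then $a$ is identified at no point outside $\mathcal S$. For each $a$, these designs form a nonempty open set.*

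In case (iii), $\mathcal H^+$ can have interior points. Having observed the arguments of every aggregator is hence not sufficient by itself.

**Assumption C** $s>\max\{q+k,\ q(k+4)/(q-k)\}$.

Assumption C is strong; for $k=2$ and $q=3$ it reads $s\ge19$. It does not involve $d$, however, and I have not tried to optimize it.

For $a_0\in\mathcal A(L)$, let $\mathcal N_\delta$ consist of the $a\in\mathcal A(L)$ whose aggregators are uniformly within $\delta$ of those of $a_0$.

**Theorem 3** *Let assumptions B and C hold and fix $a_0\in\mathcal A$. For almost every design the following is true. For every $L$ with $a_0\in\mathcal A(L)$ and every compact $K\subset\mathcal H(a_0,\phi)$, there are $C,\delta>0$ such that*

$$\|\tilde a-a\|_{L^2(K)}\le C\|\tilde a-a\|_\phi\qquad\text{for all }a\in\mathcal N_\delta,\ \tilde a\in\mathcal A(L).\tag{10}$$

The left hand side of (10) is an integral in $d$ dimensions and the right hand side one in $q$ dimensions. Any estimator with values in $\mathcal A(L)$ extrapolates at the rate at which it fits.

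**Assumption D** *The errors $U_i=Y_i-a(X_i)$ satisfy $\mathbb E(e^{tU_1}|X_1)\le e^{\varsigma^2t^2/2}$ for some $\varsigma>0$ and all $t$.*

**Theorem 4** *Let assumptions A–D hold, and let $a_0,\phi,L,K,\delta$ be as in theorem 3. Then*

$$\sup_{a\in\mathcal N_\delta}\mathbb E\|\hat a-a\|^2_{L^2(K)}\le Cn^{-2s/(2s+k)}.\tag{11}$$

*Suppose moreover that $K$ has interior points, that $a_0\in\mathcal A(L')$ for some $L'<L$, and that $U_1\sim N(0,\varsigma^2)$ independently of $X_1$. Then for some $c>0$, all large $n$ and every estimator $\check a$,*

$$\sup_{a\in\mathcal N_\delta}\mathbb E\|\check a-a\|^2_{L^2(K)}\ge cn^{-2s/(2s+k)}.\tag{12}$$

The proof of (12) applies to every distribution of the regressors. Regressors with a density on $\mathbb R^d$ would hence not improve the rate.

## 4 Further Issues

### 4.1 Near Collinearity

In practice collinearity is often severe but not exact. The bound does not deteriorate as the support collapses onto the surface.

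**Proposition 1** *In the setting of (11), replace (2) with $X_i=\phi(Z_i)+\zeta_i$, where $\zeta_i$ is independent of $Z_i$ and $|\zeta_i|\le\delta$. If $\delta$ is small enough, (11) holds with a constant that does not depend on the distribution of $\zeta_i$.*

### 4.2 Unknown Groupings

A *group* is the set of leaves below a node. Every group $I$ satisfies Leontief's condition

$$\partial_ia\;\partial_l\partial_ja=\partial_ja\;\partial_l\partial_ia,\qquad i,j\in I,\ l\notin I.\tag{13}$$

With bivariate aggregators, the tree need not be known.

**Proposition 2** *Let $k=2$ in the setting of theorem 3. Suppose that for every set $I$ with $2\le|I|<d$ that is not a group of $T$, condition (13) fails for $a_0$ at some point of $\mathcal S$. Then, for small $\delta$, (10) holds for all $\tilde a$ in the union of the classes $\mathcal A(L)$ over all binary trees. Under assumptions A and D, least squares over a net of this union satisfies (11).*

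### 4.3 Polynomial Designs

The perturbation (6) has only finitely many derivatives, and one may suspect that identification comes from its roughness. It does not. Let $N$ be an integer for which

$$\binom{N+q}{q}>6d\binom{N+k}{k}+q+1.\tag{14}$$

Under assumption B and for fixed $q,k$, one can take $N=O(d)$.

**Proposition 3** *Let assumption B hold. If $s\ge N+1$, the conclusions of theorem 1 hold for an open and dense set of designs, which includes Lebesgue–almost every polynomial map of any given degree $N$ or higher. If $s\ge\max\{N+k+5,\ q+k+1\}$ then, for given $a_0$, the conclusions of theorems 3 and 4 hold for almost every polynomial map of any given degree $\max\{N,q+k\}$ or higher, without assumption C.*

## 5 Conclusions

I have shown that weak separability can substitute for independent variation in the regressors. For smooth, strictly increasing aggregators and almost every design, it suffices that the factors outnumber the arguments of the largest aggregator, and this count cannot be lowered. With enough smoothness, the regression function can then be estimated on compact subsets of an open set at the optimal $k$–dimensional rate. Whether the same rate obtains for all $s\ge2$, and how to conduct inference off the support, remain open.

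## 6 References Cited

Bochnak, J., M. Coste and M.-F. Roy (1998), "Real algebraic geometry," Springer (Berlin).

Carbery, A., M. Christ and J. Wright (1999), "Multidimensional van der Corput and sublevel set estimates," Journal of the American Mathematical Society 12, 981–1015.

Chang, H., J. Park, H. Cho et al. (2025), "Characterizing pattern matching and its limits on compositional task structures," arXiv:2505.20278.

Dong, K. and T. Ma (2023), "First steps toward understanding the extrapolation of nonlinear models to unseen domains," arXiv:2211.11719.

Ekeland, I., J.J. Heckman and L. Nesheim (2004), "Identification and estimation of hedonic models," Journal of Political Economy 112, S60–S109.

Escanciano, J.C., D. Jacho-Chávez and A. Lewbel (2016), "Identification and estimation of semiparametric two–step models," Quantitative Economics 7, 561–589.

Hilbert, D. (1902), "Mathematical problems," Bulletin of the American Mathematical Society 8, 437–479.

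Horowitz, J.L. and E. Mammen (2007), "Rate–optimal estimation for a general class of nonparametric regression models with unknown link functions," Annals of Statistics 35, 2589–2619.

Hunt, B.R., T. Sauer and J.A. Yorke (1992), "Prevalence: a translation–invariant 'almost every' on infinite–dimensional spaces," Bulletin of the American Mathematical Society 27, 217–238.

Kohler, M. and S. Langer (2021), "On the rate of convergence of fully connected deep neural network regression estimates," Annals of Statistics 49, 2231–2249.

Kolmogorov, A.N. and V.M. Tikhomirov (1959), "ε–entropy and ε–capacity of sets in function spaces," Uspekhi Matematicheskikh Nauk 14(2), 3–86.

Leontief, W.W. (1947), "Introduction to a theory of the internal structure of functional relationships," Econometrica 15, 361–373.

Linton, O.B. and J.P. Nielsen (1995), "A kernel method of estimating structured nonparametric regression based on marginal integration," Biometrika 82, 93–100.

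Nagler, T. and S. Langer (2026), "Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension," arXiv:2602.03539.

Pinkse, J. (2001), "Nonparametric regression estimation using weak separability," working paper.

Quinto, E.T. (1993), "Singularities of the X–ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$," SIAM Journal on Mathematical Analysis 24, 1215–1225.

Schmidt-Hieber, J. (2020), "Nonparametric regression using deep neural networks with ReLU activation function," Annals of Statistics 48, 1875–1897.

Simon, L. (1997), "Schauder estimates by scaling," Calculus of Variations and Partial Differential Equations 5, 391–407.

Šola, M., X. Shen and P. Bühlmann (2026), "Distributional extrapolation for interactions," arXiv:2608.19849.

Strotz, R.H. (1957), "The empirical implications of a utility tree," Econometrica 25, 269–280.

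Tsybakov, A.B. (2009), "Introduction to nonparametric estimation," Springer (New York).

Vitushkin, A.G. (1954), "On Hilbert's thirteenth problem," Doklady Akademii Nauk SSSR 95, 701–704.

Wiedemer, T., P. Mayilvahanan, M. Bethge and W. Brendel (2023), "Compositional generalization from first principles," arXiv:2307.05596.

## A Proofs

Below, $C$ and $c$ are positive constants that can change from line to line. The norm of $L^2(B)$ is $\|\cdot\|_B$, and $\|\cdot\|_{(i)}$ is the $L^2$ Sobolev norm of order $i$. A tilde marks objects that belong to $\tilde a$. The gradients $\nabla g_w$, $w\in\mathrm{ch}(v)$, are nonzero and have disjoint supports, so each $\pi_v$ is a submersion on $\mathbb R^d$.

### A.1 Revealing Designs

For an integer $2\le\sigma\le s$, let $\mathcal U(\sigma,M)$ be the class of functions on $\mathbb R^d$ that can be computed in at most $6d$ steps of the following kind. Each step applies some $f\in C^\sigma(\mathbb R^k)$ to coordinates or to results of earlier steps, where $|f(0)|$ and the derivatives of $f$ of orders $1,\dots,\sigma$ are bounded by $M$. Sums are allowed steps. So are products, after truncation, since only values on bounded sets will matter.

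On a bounded set, $\mathcal U(\sigma,M)$ is bounded in $C^\sigma$. A ball of $C^\sigma$ on a cube in $\mathbb R^k$ has $\epsilon$–entropy $O(\epsilon^{-k/\sigma})$ in the supremum norm (Kolmogorov and Tikhomirov, 1959). The steps are Lipschitz and can be arranged in finitely many ways, so the same bound holds for $\mathcal U(\sigma,M)$ on bounded sets.

Call $\phi$ *$\sigma$–revealing* if for every $M$ there are $C>0$ and $\theta\in(0,1)$ such that

$$|\nabla u(\phi(z))|\le C\rho^{-1}\|u\circ\phi\|_{B(z,\rho)}^\theta\tag{15}$$

for all $u\in\mathcal U(\sigma,M)$ and all balls $B(z,\rho)\subset\Omega$. A $\sigma$–revealing design is $\sigma'$–revealing for $\sigma\le\sigma'\le s$.

**Lemma 1** *If $q\sigma>ks$, then almost every design is $\sigma$–revealing.*

**Proof:** Fix $M$ and $\phi_0$, and let $\phi=\phi_0+\xi$, which is bounded in $C^s$. It suffices to consider a countable subset $\mathcal U$ of $\mathcal U(\sigma,M)$ that is $C^1$–dense on bounded sets. Since $q\sigma\ge ks+1$, the number $\gamma=k/\sigma$ satisfies $\gamma\alpha<q$. Choose $\eta\in(0,1)$ with $\gamma(\alpha+\eta)<q(1-\eta)$. For large $j$ set

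$$t=t_j=2^{-j\eta},\qquad\beta=2^{-j\alpha},\qquad\epsilon=t\beta/(8\sqrt d).$$

At the grid points $z_l=2^{-j}l$ we have $\phi(z_l)=x_l+\beta\xi_{jl}$, where $x_l$ involves no coefficient of level $j$. Condition on all other coefficients.

Let $B_*\subset\Omega$ be a ball of radius $t$ centered at a grid point. It contains at least $c(2^jt)^q$ grid points. Let $\mathcal U_*$ consist of the $u\in\mathcal U$ with $|\nabla u(x_l)|\ge t$ for all $z_l\in B_*$. Since $\beta=o(t)$, such a $u$ has a partial derivative of absolute value at least $t/(2\sqrt d)$ throughout $x_l+\beta[-1,1]^d$. Hence the events $|u(\phi(z_l))|\le2\epsilon$ are independent, each with probability at most $1/2$.

Take an $\epsilon$–net of $\mathcal U_*$ inside $\mathcal U_*$. By the union bound, the probability that some $u\in\mathcal U_*$ has $|u(\phi(z_l))|<\epsilon$ for all $z_l\in B_*$ is at most

$$\exp\big(C2^{j\gamma(\alpha+\eta)}-c2^{jq(1-\eta)}\big).$$

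This is summable over the at most $2^{jq}$ balls and over $j$. By the Borel–Cantelli lemma, almost surely none of these events occurs from some level $j_0$ on.

Now take $u\in\mathcal U$ and $B(z,\rho)\subset\Omega$, and suppose that $\tau=\min\{\rho,|\nabla u(\phi(z))|\}>0$. Let $j\ge j_0$ be the smallest level with $C_1t_j\le\tau$, so that $t_j\ge c\tau$. Center $B_*$ at a grid point nearest to $z$. If the constant $C_1$ is large enough, then $B_*\subset B(z,\rho/2)$ and $u\in\mathcal U_*$. So $|u\circ\phi|\ge\epsilon$ somewhere in $B(z,\rho/2)$. Because $u\circ\phi$ is Lipschitz,

$$\|u\circ\phi\|_{B(z,\rho)}\ge c\epsilon^{1+q/2}\ge c\tau^{(1+\alpha/\eta)(1+q/2)}.$$

Finally, $\tau\ge c\rho|\nabla u(\phi(z))|$, since both factors are bounded. □

### A.2 Some technical lemmas

For a node $v$ with children $w_1,\dots,w_{k_v}$, let

$$p_v=(g_v,g_{w_2},\dots,g_{w_{k_v}}),\qquad P_v=p_v\circ\phi.$$

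The maps $p_v$ and $\pi_v$ are related by a $C^s$ diffeomorphism of $\mathbb R^{k_v}$ whose derivatives, and those of its inverse, are bounded. I regard functions of either as functions of the other.

Given a regular point $z_0$, let $O$ be a small ball around it. On a neighborhood of $\bar O$, complete $y=P_v$ to a $C^s$ chart $(y,r)$, with $r\in\mathbb R^{q-k_v}$ a subvector of $z$. Write $y=(y_1,y')$, so that $y_1=G_v$. A *$v$–cube* is a subset of $O$ that is a cube in this chart. Its *slices* are the subsets on which $y_1$ is constant. Define the seminorm

$$[E]_{v,B}=\inf_\psi\|E-\psi(G_v)\|_B,$$

with $\psi$ ranging over Borel functions. On a box in the chart, the slice average of $E$ attains the infimum up to a constant factor.

**Lemma 2** *For each node $v$, let $e_v$ be a $C^1$ function of the regressors below $v$. Suppose that for each inner node $v$, the gradient of $e_{v^+}$ with respect to the regressors below $v$ equals $\mu_v\nabla e_v$ plus a multiple of $\nabla g_v$, where $\mu_v\ge c$. If $Q$ is a $v$–cube and $\mathrm{dist}(\nabla e_o,\mathbb R\nabla g_o)\le\tau$ on $\phi(Q)$, then $e_v\circ\phi$ differs from its slice average by at most $C\tau$ on $Q$.*

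**Proof:** The gradient of $g_{v^+}$ with respect to the regressors below $v$ is a multiple of $\nabla g_v$. Hence

$$c\,\mathrm{dist}(\nabla e_v,\mathbb R\nabla g_v)\le\mathrm{dist}(\nabla e_{v^+},\mathbb R\nabla g_{v^+}).$$

By induction from the root, $\mathrm{dist}(\nabla e_v,\mathbb R\nabla g_v)\le C\tau$ on $\phi(Q)$. So the derivatives of $e_v\circ\phi$ along the slices are at most $C\tau$. □

**Lemma 3** *There is a $\Lambda\ge1$ with the following property. For every $\tau\in(0,1)$ there is a $C$ such that, whenever $B(z,2\Lambda\rho)\subset O$,*

$$[E]_{v,B(z,\rho)}\le C\sup_{z'\in B(z,\Lambda\rho)}[E]_{v,B(z',\tau\rho)}.$$

**Proof:** The charts are bi–Lipschitz, so for suitable $\Lambda$ there is a $v$–cube $Q$ with $B(z,\rho)\subset Q\subset B(z,\Lambda\rho)$. Divide $Q$ into equal cubes, so small that any two adjacent ones lie in a ball $B(z',\tau\rho)$ with $z'\in Q$. Their number can be bounded in terms of $\tau$ alone.

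Suppose that two small cubes share a face and have the same range of $y_1$. Their slice averages then differ, in $L^2$ on either cube, by at most $C$ times the supremum in the statement. Any two small cubes with the same range of $y_1$ are linked by a bounded number of such pairs. So for each range of $y_1$, a single function $\psi$ serves all the small cubes. □

**Lemma 4** *Let $a\in\mathcal A(L)$ and $x^*\in\mathcal H$. For each regular $z$, let a ball $B_z\subset\Omega$ centered at $z$ and a constant $C_z$ be given. Then there are a neighborhood $O^*$ of $x^*$ and a constant $C$ with the following property. If $\tilde a\in\mathcal A(L)$ and $\Delta\ge0$ satisfy*

$$\|\tilde a-a\|_\phi\le\Delta,\qquad[\tilde G_v]_{v,B_z}\le C_z\Delta\quad\text{for all regular }z\text{ and inner }v,$$

*then $\|\tilde a-a\|_{O^*}\le C\Delta$.*

**Proof:** Let $v$ be an inner node. Along the path from $z_v$ to $z_{v^+}$, choose balls $B^1,\dots,B^R$ among the $B_z$ such that the first contains $z_v$, the last contains $z_{v^+}$, and consecutive balls share a point of the path. Let $\psi^i$ attain $[\tilde G_v]_{v,B^i}$.

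At a shared point, $G_v=g_v(x^*)$ and $\nabla G_v\ne0$. The image under $G_v$ of Lebesgue measure on $B^i\cap B^{i+1}$ therefore dominates a multiple of Lebesgue measure on an interval $I$ around $g_v(x^*)$. Hence $\|\psi^i-\psi^{i+1}\|_I\le C\Delta$. With $\psi_v=\psi^1$, it follows that $\tilde G_v-\psi_v(G_v)$ has $L^2$ norm at most $C\Delta$ on neighborhoods of both $z_v$ and $z_{v^+}$.

Let $\psi_v$ be the identity for the root and the leaves, and for nodes put

$$h_v(t)=\tilde m_v\big((\psi_w(t_w))_{w\in\mathrm{ch}(v)}\big)-\psi_v\big(m_v(t)\big).\tag{16}$$

Since $\tilde m_v$ is Lipschitz, everywhere on $\mathbb R^d$

$$\big|\tilde g_v-\psi_v(g_v)-h_v(\pi_v)\big|\le L\sum_{w\in\mathrm{ch}(v)}\big|\tilde g_w-\psi_w(g_w)\big|.\tag{17}$$

Compose (17) with $\phi$. It shows that $h_v(\Pi_v)$ has $L^2$ norm at most $C\Delta$ near $z_v$. Because $z_v$ is regular, the same is true of $h_v$ near $\Pi_v(z_v)=\pi_v(x^*)$. Because $\pi_v$ is a submersion, it is true of $h_v(\pi_v)$ near $x^*$. Now apply (17) near $x^*$, from the leaves up to the root. □

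### A.3 Proof of Theorem 1

By lemma 1 and assumption B, I may take $\phi$ to be $s$–revealing. For $a,\tilde a\in\mathcal A(L)$, the difference $\tilde a-a$ belongs to $\mathcal U(s,M)$ with $M$ depending only on $L$. So (15) gives (i) on $\phi(\Omega)$, and by continuity on $\mathcal S$.

Apply lemma 2 with $e_v=\tilde g_v$. By (15), on any $v$–cube whose closure lies in $\Omega$,

$$|\tilde G_v-\text{its slice average}|\le C\|\tilde a-a\|_\phi^\theta.\tag{18}$$

Lemma 4 then applies with $\Delta=C\|\tilde a-a\|_\phi^\theta$. A finite covering of $K$ gives (iii). The case $\Delta=0$ and continuity give identification on $\mathcal H$.

If $z$ is regular, then $\phi(z)\in\mathcal H$: take all $z_v=z$. To see that $\mathcal H$ is open, let $x^*\in\mathcal H$. Cover the path for $v$ by a finite chain of open $v$–cubes of regular points, consecutive ones sharing a point of the path. For all levels close to $g_v(x^*)$, the slices of consecutive cubes still intersect, and slices are connected. For $x$ near $x^*$ there are points $z_v'$ near $z_v$ with $\Pi_v(z'_v)=\pi_v(x)$. These are joined through the slices, so $x\in\mathcal H$.

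Finally, suppose that the Jacobian of $\Pi_v$ has rank less than $k_v$ throughout some ball. Near a point of the ball where the rank is largest, it is constant. By the constant rank theorem there is an $f\in C_c^s(\mathbb R^{k_v})$ with $f(\Pi_v)=0$ near that point and $\nabla f\neq0$ at its image. Then $u=f(\pi_v)$ contradicts (15). So each of the finitely many rank conditions holds on an open and dense set. □

### A.4 Proof of Theorem 2

For (i), let $\pi_v(x)\notin\Pi_v(\bar\Omega)$. Add to $m_v$ a small smooth bump that is positive at $\pi_v(x)$ and zero on $\Pi_v(\bar\Omega)$. This raises $a(x)$ and leaves $a$ unchanged on $\mathcal S$.

For (ii), take $v$ with $k_v=k$. Then $\Pi_v(\bar\Omega)$ is a null set in $\mathbb R^k$, and so is its inverse image under the submersion $\pi_v$.

For (iii), it suffices to consider $x\in\mathcal H^+\setminus\mathcal S$. There is a unique $z^*\in\bar\Omega$ with $\Pi_v(z^*)=\pi_v(x)$. Since $x\ne\phi(z^*)$, some node $w\ne v$ has $\pi_w(x)\neq\Pi_w(z^*)$. Add to $m_w$ a multiple $t>0$ of a smooth bump that is positive at $\pi_w(x)$ and zero near $\Pi_w(z^*)$. Mark the resulting objects by a superscript $t$. Then $a^t(x)>a(x)$.

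Extend $\phi$ slightly beyond $\bar\Omega$. For small $t$, $\Pi_v^t$ is a diffeomorphism on a fixed neighborhood of $\bar\Omega$. Write $a^t(x')=F^t(g_v^t(x'),x')$, where the second argument enters only through the regressors that are not below $v$. The derivative of $F^t$ in its first argument is bounded away from zero. So

$$F^t\big(G_v^t+\gamma^t,\phi\big)=a\circ\phi$$

defines a $C^s$ function $\gamma^t$. It vanishes on a fixed neighborhood of $z^*$ and tends to zero in $C^1$ as $t\to0$.

Let $\chi$ be a cutoff equal to one on $\bar\Omega$, and add $(\chi\gamma^t)\circ(\Pi^t_v)^{-1}$ to $m_v$. For small $t$ this gives an $\tilde a\in\mathcal A$ that equals $a$ on $\mathcal S$. The correction vanishes on a fixed neighborhood of $\pi_v(x)$, which contains $\pi_v^t(x)$ for small $t$. Hence $\tilde a(x)=a^t(x)>a(x)$.

The condition in (iii) is open in $C^1$. It holds for suitable affine designs with small range, because $\pi_v$ is a submersion. □

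### A.5 Integration Weights

Let $I\subset\{1,\dots,q\}$ have $k_v+1$ elements. Define a vector field $V_v$ by letting $V_vf$ be the Jacobian determinant of $(f,P_v)$ with respect to the coordinates in $I$. It is of class $C^{s-1}$, and $V_vP_v=0$. At a regular point, $I$ can be chosen such that $V_v\neq0$. Write $\eta=(\eta_1,\eta')\in\mathbb R^{k_v}$, and let $J=q+k-1$.

**Lemma 5** *Let assumption B hold, let $s\ge q+k+1$, and fix $a$. For almost every design the following is true. Let $v\neq w$ be nodes, with $w$ not below $v$. Let $\eta$ be a unit vector, with $\eta'\ne0$ if $w=v^+$. Then*

$$\max_{0\le j\le J}\big|V_v^jV_w(\eta\cdot P_v)(z)\big|>0$$

*at every $z\in\Omega$ at which $V_v$ and $V_w$ are nonzero.*

**Proof:** I first claim that, at any $x$, the gradient of $\eta\cdot p_v$ is not in the row space of the Jacobian of $p_w$. This gradient is nonzero and is supported on the leaves below $v$. The row space is spanned by the $\nabla g_{w'}$, $w'\in\mathrm{ch}(w)$, and the support of $\nabla g_{w'}$ is exactly the set of leaves below $w'$. A combination of them is supported below $v$ only if it involves no vertices other than $v$ and those below $v$. This forces $w=v^+$ and a multiple of $\nabla g_v$, which means $\eta'=0$. The claim follows.

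Condition on the series in (6). Regard $F_j=V_v^jV_w(\eta\cdot P_v)(z)$, $j=0,\dots,J$, as a function of $z$, $\eta$ and the $D$ coefficients of $\xi_0$. Consider the open set on which $V_v(z),V_w(z)\ne0$ and $\eta$ is as in the statement. The $F_j$ are $C^1$ because $s\ge J+2$.

By the claim there is an $\omega\in\mathbb R^d$ along which, at $\phi(z)$, $p_w$ has derivative zero and $\eta\cdot p_v$ has derivative one. Choose a linear form $\ell$ that is nonzero on $V_v(z)$ and $V_w(z)$. Perturb $\xi_0$ in the direction $\omega\,\ell(\cdot-z)^{j+1}$, which has degree at most $q+k$.

The perturbation leaves $F_0,\dots,F_{j-1}$ unchanged. To first order it does not affect the derivatives at $z$ of $V_w$ up to order $j$, nor those of $V_v$ up to order $j-1$. So the derivative of $F_j$ in this direction is

$$(j+1)!\,\ell(V_v(z))^j\,\ell(V_w(z))\ne0.$$

Hence $(F_0,\dots,F_J)$ is a submersion. Its zero set is a $C^1$ manifold of dimension $q+k_v-1+D-(J+1)<D$, whose projection on the coefficients is a null set. There are finitely many choices of $v$, $w$ and the index sets. The exceptional designs form a countable union of closed sets, so Fubini's theorem completes the proof. □

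In the rest of A.5 and in A.6, $\phi$ is such a design and $z_0$ is regular. Fix the $V_v$ and shrink $O$ so that they are bounded away from zero on it. By compactness, after shrinking $O$ again,

$$\max_{0\le j\le J}\big|V_v^jV_w(\eta\cdot P_v)\big|\ge c\quad\text{on }O\tag{19}$$

for all $v,w$ as in lemma 5 and all unit vectors $\eta$, with $\eta_1=0$ if $w=v^+$.

I will work at a small scale $\rho$, and write $X\lesssim Y$ for $X\le C\rho^{-A}Y$, with constants $C,A$ that do not depend on $\rho$ or on the location in $O$.

For an inner node $v$, let $\mathcal O_v$ be the set of nodes other than $v$, $v^+$ and those below $v$. In the chart of $v$, let $b=V_{v^+}y'\in\mathbb R^{k_v-1}$. Note that $V_{v^+}y_1=0$, because $G_v$ is a function of $P_{v^+}$.

**Lemma 6** *Let $Q=Q_y\times Q_r$ be a $v$–cube with side $\rho$. There are a smooth cutoff $\chi(y)$, equal to one on the middle half of $Q_y$, and an $\mathbb R^{k_v-1}$–valued function $\lambda(y,r,\vartheta)$, defined for $\frac12\le|\vartheta|\le2$ and compactly supported in the interior of $Q$, such that*

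*(i) $\int\lambda\,b^T\,dr=\chi(y)\,\mathrm{Id}$;*

*(ii) on the support of $\lambda$, $1/|V_w(\vartheta\cdot y)|\lesssim1$ for all $w\in\mathcal O_v$;*

*(iii) the derivatives of $\lambda$ of order at most $s-1$ in $(y,r)$ and at most $k$ in $\vartheta$ are $\lesssim1$.*

**Proof:** Fix $y\in Q_y$, $\vartheta$ and a unit vector $\omega\in\mathbb R^{k_v-1}$. Follow the integral curve of $V_v$ from the center of $\{y\}\times Q_r$ for a time $c\rho$. It keeps $y$ fixed and stays in the middle third of $Q_r$.

Consider along this curve the functions $\omega\cdot b$ and $f_w=V_w(\vartheta\cdot y)$, $w\in\mathcal O_v$. By (19), and since $s\ge J+2$, each has some derivative of order at most $J$ that is at least $c$ in absolute value along the whole curve. If $|f^{(j)}|\ge c$ on an interval and $j\ge1$, then $\{|f|\le\epsilon\}$ has measure at most $C\epsilon^{1/j}$ (see Carbery, Christ and Wright, 1999). So with $\epsilon=c_1\rho^J$ and $c_1$ small, there is a point of the curve at which all these functions exceed $2\epsilon$ in absolute value. They exceed $\epsilon$ for all $r$ in a ball of radius $c\epsilon$.

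Let $\chi_1\ge0$ be smooth, zero on $[-\frac12,\frac12]$ and one outside $(-1,1)$. Let $\chi_2(r)\ge0$ be a cutoff equal to one on the middle half of $Q_r$. Set

$$\varpi=\chi_2\prod_{w\in\mathcal O_v}\chi_1(f_w/\epsilon),\qquad\Gamma(y,\vartheta)=\int\varpi\,bb^T\,dr.$$

Then $\omega^T\Gamma\omega\ge c\epsilon^{2+q}$ for every unit vector $\omega$. Take $\lambda=\chi\,\Gamma^{-1}\varpi\,b$. □

### A.6 The Linearized Problem

For each inner node $w$, let $\kappa_w$ be a function of $p_{w^+}$ with $\kappa_w\ge1/M$ and $C^{s-1}$ norm at most $M$. Given functions $h_v$ on $\mathbb R^{k_v}$, define

$$e_v=h_v(p_v)+\sum_w\kappa_w(p_v)\,e_w,\qquad E_v=e_v\circ\phi,\tag{20}$$

where the sum is over the children of $v$ that are nodes. I assume that the $h_v(P_v)$ are square integrable on the balls considered. Then

$$E_o=\sum_vW_v\,h_v(P_v),\qquad W_o=1,\quad W_w=\kappa_w(P_{w^+})\,W_{w^+}.\tag{21}$$

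Let $S(B)=\sum_{v\text{ inner}}[E_v]_{v,B}$. Constants in this subsection may depend on $M$, but not on the $\kappa_w$ otherwise, nor on the $h_v$.

To *relabel* an inner node $v$ by a function $\psi$ is to subtract $\psi(y_1)$ from $h_v$ and to add $\kappa_v\psi(g_v)$ to $h_{v^+}$. This replaces $e_v$ with $e_v-\psi(g_v)$ and changes no other $e_w$. It hence affects neither $S$ nor $E_o$.

Let $\nu=s-3-\lfloor k/2\rfloor$ and $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$.

**Lemma 7** *Let $B=B(z,\rho)\subset O$, $\Delta=\|E_o\|_B$ and $R=\Delta+S(B)$. After relabeling, $h_v=h_v^0+h_v^1$ for every node $v$, where*

$$\|h^0_v(P_v)\|_{B(z,c\rho)}\lesssim\Delta,\qquad\|h_v^1\|_{(\nu)}\lesssim R.$$

**Proof:** First relabel so that $\sum_v\|E_v\|_B\le R$. By (20), $\|h_w(P_w)\|_B\le CR$ for all $w$.

I treat the nodes one at a time, each after those below it, and shrink the ball by a constant factor at each stage. On the current ball I maintain the decomposition for the nodes already treated, and the bound $\|h_w(P_w)\|\lesssim R$ for all nodes. Let $v$ be the next node, and let $Q$ be a $v$–cube with center $z$ and side $c\rho$ inside the current ball. Put

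$$f=W_v^{-1}\Big(E_o-\sum_{w\text{ below }v}W_w\,h_w(P_w)\Big).$$

Then $f=f^0+f^1$ on $Q$, with $\|f^0\|_Q\lesssim\Delta$ and $\|f^1\|_{(\nu)}\lesssim R$. If $v$ is the root, then $h_o(y)=f(y,r)$. Average over $r$, and multiply the smooth part by a cutoff.

Now let $v$ be inner. By (21),

$$f=h_v(y)+(h_{v^+}/\kappa_v)(P_{v^+})+\sum_{w\in\mathcal O_v}f_w,\qquad f_w=(W_w/W_v)\,h_w(P_w).$$

The vector field $V_{v^+}$ annihilates the second term. With $\nabla'$ the gradient in $y'$, in the sense of distributions

$$b\cdot\nabla'h_v=V_{v^+}\Big(f-\sum_wf_w\Big).$$

Multiply by $\lambda(y,r,\eta/|\eta|)e^{-i\eta\cdot y}$ and integrate by parts over $Q$. By lemma 6(i), and because $V_{v^+}y_1=0$,

$$\widehat{\chi\nabla'h_v}(\eta)=\langle\eta'\rangle\,\mathcal T\Big(f-\sum_wf_w\Big)(\eta),\tag{22}$$

where the hat denotes the Fourier transform and

$$\mathcal Tf(\eta)=\langle\eta'\rangle^{-1}\int e^{-i\eta\cdot y}\big\{i(\eta'\cdot b)\lambda-\mathrm{div}(\lambda V_{v^+})\big\}f\,dy\,dr.$$

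The divergence is taken for each component of $\lambda$. So $\mathcal Tf$ is a finite sum of bounded functions of $\eta$ times integrals $\int e^{-i\eta\cdot y}\lambda^*(y,r,\eta/|\eta|)f\,dy\,dr$. Each $\lambda^*$ satisfies lemma 6(ii), and lemma 6(iii) with $s-2$ in place of $s-1$.

For a fixed direction $\vartheta$, Plancherel's theorem bounds the $L^2(\langle\eta\rangle^{2j}d\eta)$ norm of such an integral, and of its $\vartheta$–derivatives up to order $k$, by $\lesssim\|f\|_{(j)}$. Sobolev's inequality in $\vartheta$ gives the same bound for the supremum over $\vartheta$. Hence

$$\|\langle\eta\rangle^j\mathcal Tf\|_{L^2}\lesssim\|f\|_{(j)},\qquad j=0,\nu.\tag{23}$$

For $w\in\mathcal O_v$, the operator $iV_w/V_w(\eta\cdot y)$ reproduces $e^{-i\eta\cdot y}$ and annihilates $h_w(P_w)$. On the support of $\lambda^*$, its coefficients and their derivatives up to order $s-1$ are $\lesssim1/|\eta|$. For $|\eta|\ge1$, integrate by parts $s-2$ times. This is justified by approximating $h_w$ with smooth functions, and it gives $|\mathcal Tf_w(\eta)|\lesssim\langle\eta\rangle^{2-s}R$. Since $s-2-\nu>k/2$,

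$$\|\langle\eta\rangle^\nu\mathcal Tf_w\|_{L^2}\lesssim R.\tag{24}$$

By (22)–(24), after taking real parts, $\chi\nabla'h_v=D^0+D^1$ with

$$\|\langle\eta'\rangle^{-1}\hat D^0\|_{L^2}\lesssim\Delta,\qquad\|\langle\eta\rangle^\nu\langle\eta'\rangle^{-1}\hat D^1\|_{L^2}\lesssim R.\tag{25}$$

It remains to integrate in $y'$. Let $\beta$ be a fixed smooth density on $\mathbb R^{k_v-1}$, rescaled to have support in the ball of radius $c\rho$ around zero. Let $*$ denote convolution in $y'$, and let $y_0$ be the center of $Q_y$. Define

$$\mathcal RD(y)=\int_0^1\!\!\int\beta(\omega)\,\omega\cdot D(y_1,y'-t\omega)\,d\omega\,dt+\int_0^1(y'-y_0')\cdot(\beta*D)\big(y_1,y_0'+t(y'-y_0')\big)\,dt.$$

On a smaller cube around $y_0$, the two terms of $\mathcal R(\chi\nabla'h_v)$ equal $h_v-\beta*h_v$ and $\beta*h_v-\psi(y_1)$, where $\psi(y_1)=(\beta*h_v)(y_1,y_0')$.

The first term of $\mathcal R$ is a Fourier multiplier with symbol $\int_0^1\widehat{\omega\beta}(t\eta')\,dt$, which is $\lesssim\langle\eta'\rangle^{-1}$ in absolute value. For the second term, $\hat\beta$ decays faster than any power. By the Cauchy–Schwarz inequality in $\eta'$, the supremum over $y'$ of any derivative of $\beta*D$ of order at most $j$ has $L^2(dy_1)$ norm $\lesssim\|\langle\eta\rangle^j\langle\eta'\rangle^{-1}\hat D\|_{L^2}$. So on the smaller cube

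$$\|\mathcal RD\|_{(j)}\lesssim\|\langle\eta\rangle^j\langle\eta'\rangle^{-1}\hat D\|_{L^2},\qquad j=0,\nu.$$

Relabel $v$ by $\psi$. The new $h_v$ equals $\mathcal RD^0+\mathcal RD^1$ on the smaller cube. Let $h_v^1$ be $\mathcal RD^1$ times a cutoff, and use (25). The relabeling changes only one other function, $h_{v^+}$, which has not been treated yet. Since $\psi$ has $L^2$ norm $\lesssim R$, the bound on $h_{v^+}$ persists on a smaller ball. □

**Lemma 8** *Let $\sigma=s-k-4\ge2$ and let $\phi$ be $\sigma$–revealing. For every ball $B\subset O$ there are a concentric ball $B'$ and a constant $C$ such that $S(B')\le C\|E_o\|_B$.*

**Proof:** First consider a small ball $B(z,\rho)\subset O$, with $\Delta$ and $R$ as in lemma 7. I may assume that $R>0$. Since $\nu-\sigma>k/2$, Sobolev's inequality bounds the $C^\sigma$ norms of the $h_v^1$ by $R^*=C\rho^{-A}R$.

Let $e_v^1$ solve (20) with $h_v^1$ in place of $h_v$. Then $\|E_v-e_v^1\circ\phi\|_{B(z,c\rho)}\lesssim\Delta$ for all $v$. In particular, $\|e_o^1\circ\phi\|_{B(z,c\rho)}\lesssim\Delta$.

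Near $\mathcal S$, the function $e_o^1/R^*$ coincides with a member of $\mathcal U(\sigma,M')$ for a fixed $M'$. Indeed, it takes fewer than $d$ steps each to compute the $g_v$, the $h^1_v/R^*$, the $\kappa_w$, the products and the sums. So by (15), on a smaller ball,

$$|\nabla e_o^1|\circ\phi\lesssim R^{1-\theta}\Delta^\theta.$$

Lemma 2 applies to the $e_v^1$ with $\mu_v=\kappa_v$. It gives $S(B(z,c\rho))\lesssim\Delta+R^{1-\theta}\Delta^\theta$. By Young's inequality, for every $\epsilon>0$,

$$S\big(B(z,c_2\rho)\big)\le\epsilon\,S\big(B(z,\rho)\big)+C_\epsilon\,\rho^{-A}\|E_o\|_{B(z,\rho)},\tag{26}$$

where $c_2\in(0,1)$ and $A$ do not depend on $\epsilon$.

For $z\in B$, let $\varrho(z)=\mathrm{dist}(z,\partial B)/(4\Lambda)$, and put

$$\Theta=\sup_{z\in B}\varrho(z)^A\,S\big(B(z,\varrho(z))\big)<\infty.$$

If $z'\in B(z,\Lambda\varrho(z))$, then $\varrho(z')\ge3\varrho(z)/4$. Use lemma 3 with $\tau=c_2/2$, followed by (26) at each $z'$, to obtain

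$$\Theta\le C(4/3)^A\big(\epsilon\,\Theta+C_\epsilon\|E_o\|_B\big),$$

with $C$ independent of $\epsilon$. For small $\epsilon$ this yields $\Theta\le C\|E_o\|_B$. Take $B'=B(z,\varrho(z))$, with $z$ the center of $B$. □

### A.7 Proof of Theorem 3

Let $\sigma=s-k-4$. Assumption C implies that $q\sigma>ks$, $\sigma\ge2$ and $s\ge q+k+1$. So almost every design is $\sigma$–revealing and satisfies lemma 5 for $a_0$. Fix such a design, and first let $a=a_0$.

Let $z_0$ be regular. Write $\Delta=\|\tilde a-a\|_\phi$ and $\tilde S(B)=\sum_{v\text{ inner}}[\tilde G_v]_{v,B}$. I claim that for every ball $B\subset O$ centered at $z_0$ there are a concentric ball $B''$ and a constant $C$, neither depending on $\tilde a$, such that

$$\tilde S(B'')\le C\Delta+C\Delta^\theta\tilde S(B),\tag{27}$$

where $\theta$ is the exponent in (18).

For each inner node $v$, take a $v$–cube in $B$ centered at $z_0$. Let $\psi_v$ be the slice average of $\tilde G_v$, multiplied by a cutoff that equals one near $G_v(z_0)$. The $\psi_v$ are bounded in $C^s(\mathbb R)$. For the root and the leaves, let $\psi_v$ be the identity. Put $\varepsilon_v=\tilde G_v-\psi_v(G_v)$. Then $\varepsilon_o=(\tilde a-a)\circ\phi$, and $\varepsilon_v=0$ for leaves. By (18), on a concentric ball $B'$ and for inner $v$,

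$$\|\varepsilon_v\|_{B'}\le C\tilde S(B),\qquad\sup_{B'}|\varepsilon_v|\le C\Delta^\theta.\tag{28}$$

Define $h_v$ by (16). For an inner node $w$ with parent $v$, let $\kappa_w$ be the partial derivative of $\tilde m_v$ in its argument $w$, evaluated at the same point as in (16). These functions satisfy the conditions of A.6, with $M$ independent of $\tilde a$. By Taylor's theorem,

$$\varepsilon_v=h_v(P_v)+\sum_w\kappa_w(P_v)\,\varepsilon_w+O\Big(\sum_w\varepsilon_w^2\Big).$$

Comparing with (20) and using (28), $\|E_v-\varepsilon_v\|_{B'}\le C\Delta^\theta\tilde S(B)$ for all nodes. Lemma 8 on $B'$ now provides a ball $B''$ with

$$\tilde S(B'')\le S(B'')+C\Delta^\theta\tilde S(B)\le C\|E_o\|_{B'}+C\Delta^\theta\tilde S(B),$$

which implies (27).

Both $\Delta$ and $\tilde S$ are bounded. After $\lceil1/\theta\rceil$ applications of (27), there is a ball $B_{z_0}$ with $\tilde S(B_{z_0})\le C\Delta$. Lemma 4 and a finite covering of $K$ give (10) for $a=a_0$.

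It remains to show that the constant is locally uniform. The argument uses finitely many regular points and balls, and (15) does not involve $a$. The function $a$ enters in the following ways only:

- through upper bounds on $C^s$ norms;
- through lower bounds on the Jacobians of the charts and on the $|V_v|$;
- through (19), which involves derivatives of order at most $J+1\le s-1$;
- in lemma 4, through the requirement that the images of finitely many fixed neighborhoods under $G_v$, $\Pi_v$ and $\pi_v$ contain, or be contained in, certain fixed neighborhoods. These can be chosen with room to spare.

By interpolation, the aggregators of $a\in\mathcal N_\delta$ converge to those of $a_0$ in $C^{s-1}$, uniformly as $\delta\to0$. So for small $\delta$ all these bounds and inclusions hold throughout $\mathcal N_\delta$, with the same balls and common constants. □

### A.8 Proof of Theorem 4

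By the entropy bound in A.1, $\log|\mathcal F_n|\le C\rho_n^{-k/s}=Cn\rho_n^2$. Let $\|\cdot\|_X$ be the $L^2$ norm for the distribution of $X_1$, and let $\ell_i(f)=(Y_i-f(X_i))^2-U_i^2$. Take $\tau=1/(4\varsigma^2)$. By assumption D, and since $f-a$ is bounded on the support,

$$\mathbb Ee^{-\tau\ell_1(f)}\le\mathbb Ee^{-\tau(f-a)^2(X_1)/2}\le e^{-c\|f-a\|_X^2}.$$

Hence $\mathbb E\exp\big(cn\|\hat a-a\|_X^2-\tau\sum_i\ell_i(\hat a)\big)\le|\mathcal F_n|$. Apply Jensen's inequality and compare $\hat a$ with the element of $\mathcal F_n$ nearest to $a$. This gives

$$cn\,\mathbb E\|\hat a-a\|_X^2\le\log|\mathcal F_n|+\tau n\rho_n^2\le Cn\rho_n^2.\tag{29}$$

By assumption A, $\|\cdot\|_\phi\le C\|\cdot\|_X$. So (11) follows from (10).

For (12), take $v$ with $k_v=k$. There is a cube in $\mathbb R^k$ on which the image under $\pi_v$ of Lebesgue measure on $K$ has a density bounded away from zero. Place $ch^{-k}$ disjoint smooth bumps of width $h$ and height $ch^s$ in it, and add any subset of them to the aggregator of $a_0$ at $v$. For small $c$ and $h$, the resulting functions are in $\mathcal N_\delta$.

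The difference of two such functions is, in absolute value, between two constant multiples of the difference of their aggregators at $\pi_v$. By the Varshamov–Gilbert bound, there are $\exp(ch^{-k})$ of them at mutual $L^2(K)$ distance at least $ch^s$. The Kullback–Leibler divergences between the corresponding samples are at most $Cnh^{2s}$. Let $h$ be a small multiple of $n^{-1/(2s+k)}$ and apply Fano's lemma (Tsybakov, 2009, chapter 2). □

### A.9 Proofs of the Propositions

**Proof of Proposition 1:** Let $K'\subset\mathcal H(a_0,\phi)$ be a compact neighborhood of $K$. For small $|\zeta|$, the translates $a(\cdot+\zeta)$ and $\tilde a(\cdot+\zeta)$ belong to $\mathcal A(2L)$, their aggregators move by at most $C|\zeta|$, and $K\subset K'+\zeta$. Theorem 3, with $2L$ and $K'$, gives

$$\|\tilde a-a\|_{L^2(K)}\le C\|(\tilde a-a)(\cdot+\zeta)\|_\phi.$$

Square this, average over $\zeta$, and use (29), which holds for any distribution of the regressors on the known bounded set. □

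**Proof of Proposition 2:** All binary trees have $d-1$ groups, and the groups determine the tree. So a binary tree other than $T$ has a group $I$ that is not a group of $T$. By continuity, (13) fails for $a_0$ and $I$ at some $\phi(z)$ with $z\in\Omega$. For small $\delta$, it fails there by a fixed margin for all $a\in\mathcal N_\delta$.

Let $\tilde a$ be built on the other tree, so that it satisfies (13) for $I$. Near $\mathcal S$, both $\tilde a-a$ and its first partial derivatives coincide with members of $\mathcal U(s-1,M)$. Two applications of (15) bound the first and second derivatives of $\tilde a-a$ at $\phi(z)$ by a constant times a positive power of $\|\tilde a-a\|_\phi$. Hence $\|\tilde a-a\|_\phi\ge c$, and (10) holds for $\tilde a$ because its left hand side is bounded. There are finitely many trees, so (29) is unaffected. □

**Proof of Proposition 3:** I show that the designs described are $\sigma$–revealing whenever $N+1\le\sigma\le s$. Fix one of the finitely many arrangements of the steps that define $u\in\mathcal U(\sigma,M)$. Let $\mathfrak j$ collect the derivatives of $\phi$ at $z$ of orders $1,\dots,N$. Let $\mathfrak m$ collect the derivatives of these orders of the functions applied in the steps, at the points where they are evaluated. The vector $\mathfrak m$ has at most $6d\binom{N+k}{k}$ elements.

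By the chain rule, $\nabla u(\phi(z))$ is a polynomial map $\Gamma(\mathfrak m)$. The $\binom{N+q}{q}-1$ derivatives of $u\circ\phi$ at $z$ of orders $1,\dots,N$ form a polynomial map $F(\mathfrak m,\mathfrak j)$. Each such derivative equals $\Gamma$ times the same derivative of $\phi$, plus terms in derivatives of $\phi$ of lower order. So $F$ is a submersion in $\mathfrak j$ wherever $\Gamma\neq0$.

Let $\Sigma$ be the closure of the projection of $\{F=0,\Gamma\ne0\}$ on $\mathfrak j$. It is semialgebraic, and by (14) its codimension exceeds $q$. The designs for which $\mathfrak j\notin\Sigma$ at all $z\in\bar\Omega$ form an open set.

Add a polynomial of a given degree $N$ or higher to any fixed design. The map from $z$ and the coefficients to $\mathfrak j$ is a $C^1$ submersion, and $\Sigma$ is a finite union of manifolds. The dimension count of lemma 5 shows that almost every choice of coefficients avoids $\Sigma$ at all $z$. So the open set is dense and contains almost every polynomial.

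For a design in this set, $\mathfrak j$ stays in a compact semialgebraic set disjoint from $\Sigma$, and $\mathfrak m$ stays in a cube. On the product of the two, $F=0$ implies $\Gamma=0$. The Łojasiewicz inequality (Bochnak, Coste and Roy, 1998, corollary 2.6.7) says that for continuous semialgebraic functions on a compact semialgebraic set, this implication yields $|\Gamma|\le C|F|^{\theta_1}$ for some $\theta_1>0$.

Since $u\circ\phi$ is bounded in $C^{N+1}$, interpolation gives $|F|\le C\rho^{-A}\|u\circ\phi\|^{\theta_2}_{B(z,\rho)}$ for some $\theta_2>0$. Combine the two bounds. Because $|\Gamma|$ is bounded, raising the result to a small enough power gives (15).

The proof of theorem 1 uses only that $\phi$ is $s$–revealing. That of theorem 3 uses only that $\phi$ is $(s-k-4)$–revealing and satisfies lemma 5. The proof of lemma 5 varies only the polynomial part of the design, so it applies to almost every polynomial of degree $q+k$ or higher. □
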